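# Short Proofs for Regular 2-CSPs and Not-All-Equal Sat Over Large Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engebretsen and Guruswami proved two theorems about beating a random assignment over a domain of size $d$. The first is an algorithm for the two-variable problem Max Co-BIJ($d$). The second is the approximation resistance of the three-variable Not-All-Equal problem, with shifts, over a finite Abelian group $G$ not of the form $\mathbb Z_2^m$. We give short proofs of both.

Our randomized algorithm for Max Co-BIJ($d$) has expected performance ratio $1-d^{-1}+0.25d^{-4}$, against their $1-d^{-1}+0.07d^{-4}$, and it handles every regular 2-CSP. Its analysis consists of one pointwise inequality and a fourth moment. For the hardness result, one verifier and one Fourier expansion treat all finite Abelian groups of order at least three, with perfect completeness. This includes the groups $\mathbb Z_2^m$ with $m\ge2$, which their report leaves open. The only substantial results we assume are that semidefinite programs can be solved and that Label Cover is hard.

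## 1 Introduction

Håstad [10] showed that for many constraint satisfaction problems (CSPs), such as Max E3-Sat, no efficient algorithm does noticeably better than guessing unless $\mathbf P=\mathbf{NP}$. Boolean constraints on two variables behave differently: there the method of Goemans and Williamson [9] beats guessing. Engebretsen and Guruswami [8] asked where the border lies over larger domains, and proved a theorem on each side of it. They present their Theorem 1, an algorithm, as their main technical contribution, and their Theorem 4 as their main hardness result. We reprove both. All references to [8] are to the ECCC report.

An instance of a CSP is a list of constraints with non-negative weights summing to one. The *value* of an assignment is the weight that it satisfies. We write $\mathrm{OPT}$ for the largest value and $\rho$ for the expected value of a uniformly random assignment.

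**Definition 1.** A randomized algorithm has *expected performance ratio* $r$ if the expected value of its output is always at least $r\cdot\mathrm{OPT}$.

**Definition 2.** A CSP is *approximation resistant* if, for every constant $\varepsilon>0$, finding an assignment of value $(\rho+\varepsilon)\mathrm{OPT}$ is **NP**-hard.

### 1.1 Formal definitions of the problems

Variables take values in a set of size $d\ge2$, and the variables within a constraint are distinct.

A constraint on two variables $x,y$ is given by a $d\times d$ zero-one matrix $N$, where $N(a,b)=1$ means that $x=a$, $y=b$ is forbidden. The constraint is *regular* if all row and column sums of $N$ equal the same number $k$, with $1\le k\le d-1$. A *regular 2-CSP* has only regular constraints, and $k$ may vary between them. *Max Co-BIJ($d$)* is the case $k=1$. Its constraints read $y\ne\pi(x)$ for a bijection $\pi$, and $\rho=1-1/d$.

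Let $G$ be a finite Abelian group, written additively. In *Max E3-NAE-Sat($G$)* the variables range over $G$. A constraint says that $x+s_1$, $y+s_2$ and $z+s_3$ are not all equal, for given shifts $s_1,s_2,s_3\in G$. Here $\rho=1-|G|^{-2}$.

### 1.2 Our results

**Algorithms:** Theorem 1 below gives expected ratio $\rho+(1-\rho)/(4d^3)$ for every regular 2-CSP. It contains Theorems 1 and 3 of [8], the latter without a reduction to Max Co-BIJ($d$).

The general plan is not ours. Perturbing the uniform distribution by Gaussian projections of a semidefinite solution comes from Andersson [2] and from [8]. Truncated projections were used for quadratic forms by Charikar and Wirth [7], and by Alon and Naor [1], who control the truncation with a fourth moment. The closest later work is that of Håstad [11], who beats the random assignment for *all* 2-CSPs, with a gain of order $(1-\rho)/(d^2\log d)$. We treat only regular constraints, for which Section 2.1 recovers this order.

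Our simplification lies in the truncation. We shrink the $d$ projections belonging to a variable by a common factor. Their sum then stays zero, and the cost is bounded pointwise by Lemma 2. No bad event has to be isolated and no Gaussian tail has to be estimated. In particular, the spherical integrals and numerical estimates of [8] are not needed.

**Inapproximability results:** Theorem 2 below shows that Max E3-NAE-Sat($G$) is approximation resistant, even on satisfiable instances, whenever $|G|\ge3$. Theorem 4 of [8] is the case of non-trivial $G\not\cong\mathbb Z_2^m$. The order bound is natural, since for $|G|=2$ the problem has a non-trivial algorithm [9].

The proof in [8], the only earlier one we know for general groups, has four stages. It analyzes separate verifiers for groups of odd order, for cyclic groups of order $2^m\ge4$, and for their products. A gadget then handles factors $\mathbb Z_2$. Each analysis expands the predicate into linear, quadratic and cubic terms and treats these separately.

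We use a single error distribution, *the uniform distribution with the mass of $0$ moved to one other point*, and we expand a single indicator function. No gadget or decomposition of $G$ is needed. Replacing negation by an arbitrary non-trivial automorphism brings in the remaining groups at no cost.

The framework of folded long codes and Fourier decoding is Håstad's [10]. The query pattern, and the device of sharing the error term between the two Cauchy–Schwarz factors, come from [8]. For $G=\mathbb Z_4$ our query distribution is exactly theirs. Among related results, Khot [12] proves resistance for $\mathbb Z_3$ even without shifts, which we do not recover. Chan [6] treats predicates containing a pairwise independent subgroup, without perfect completeness. Bhangale and Zhang [5] study satisfiable systems of constraints $x+y+z\in S$.

**Organization:** Section 2 contains the algorithm. Section 3 collects the background for the hardness proof, which is given in Section 4.

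## 2 Approximation algorithm for Max Co-BIJ($d$) and regular 2-CSPs

Write a constraint as $C=(x,y,N)$, with weight $w_C$ and row sum $k_C$. Then $1-\rho=\sum_C w_Ck_C/d$, and $1/d\le\rho\le1-1/d$. Let $\mathbf 1\in\mathbb R^d$ be the all-ones vector. Since $N\mathbf 1=N^{T}\mathbf 1=k\mathbf 1$, any $z,z'\in\mathbb R^d$ with coordinate sum zero satisfy

$$\Big\langle \frac{\mathbf 1+z}{d},\,N\,\frac{\mathbf 1+z'}{d}\Big\rangle=\frac kd+\frac{\langle z,Nz'\rangle}{d^2}.\tag{1}$$

When the two vectors on the left are probability distributions, (1) is the probability that independent samples from them violate the constraint.

For $g\in\mathbb R^d$ with Euclidean norm $|g|$, define

$$\bar g=\frac{g}{\max(1,|g|)},\qquad \Delta(g)=|g|^2-|\bar g|^2=\max(|g|^2-1,\,0).$$

> 1. Find vectors $v^x_a$, one for each variable $x$ and value $a$, that minimize
> $$S=\sum_{C=(x,y,N)}w_C\sum_{a,b}N(a,b)\langle v^x_a,v^y_b\rangle$$
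> subject to $\sum_a v^x_a=0$ and $\sum_a|v^x_a|^2\le1$ for every $x$.
> 2. Draw a standard Gaussian vector $r$. Define $g^x\in\mathbb R^d$ by $g^x_a=\sqrt\lambda\,\langle r,v^x_a\rangle$.
> 3. Independently for each $x$, draw its value from the distribution $(\mathbf 1+\bar g^x)/d$.
>
> **Figure 1.** The algorithm, with parameter $0<\lambda\le1$.

Step 1 is a semidefinite program. Step 3 is well defined because $\bar g^x$ has coordinate sum zero and entries in $[-1,1]$. In the lemmas we assume exact arithmetic.

**Lemma 1.** *The minimum in Step 1 satisfies $S\le\rho-\mathrm{OPT}$.*

*Proof.* Take an optimal assignment. Let $v^x_a$ be the scalar $1-1/d$ if $x$ has value $a$, and $-1/d$ otherwise. This solution is feasible. Apply (1) with $z=dv^x$ and $z'=dv^y$. It shows that $\langle v^x,Nv^y\rangle+k/d$ is $1$ if the constraint is violated and $0$ if not. The objective value is therefore $(1-\mathrm{OPT})-(1-\rho)$. ∎

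**Lemma 2.** *If $N$ is regular with row sum $k$, then for all $g,h\in\mathbb R^d$,*

$$\langle\bar g,N\bar h\rangle\le\langle g,Nh\rangle+\frac k2\big(\Delta(g)+\Delta(h)\big).$$

*Proof.* Cauchy–Schwarz, applied over the non-zero entries of $N$, gives $|\langle g,Nh\rangle|\le k|g||h|$. Since $\bar g$ and $\bar h$ are obtained by multiplying $g$ and $h$ by numbers in $(0,1]$,

$$\langle\bar g,N\bar h\rangle-\langle g,Nh\rangle\le k\big(|g||h|-|\bar g||\bar h|\big).$$

The map $s\mapsto\min(s,1)$ does not increase distances, so $(|\bar g|-|\bar h|)^2\le(|g|-|h|)^2$. Expanding the squares gives $2(|g||h|-|\bar g||\bar h|)\le\Delta(g)+\Delta(h)$. ∎

**Lemma 3.** *If $\mathrm E[\Delta(g^x)]\le\lambda/(2d)$ for every $x$, then the expected value of the output is at least $R\cdot\mathrm{OPT}$, where $R=\rho+(1-\rho)\lambda/(2d^2)$.*

*Proof.* We have $\mathrm E[g^x_ag^y_b]=\lambda\langle v^x_a,v^y_b\rangle$. By (1) and Lemma 2, the expected violated weight is at most

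$$(1-\rho)+\frac{\lambda S}{d^2}+\frac1{d^2}\sum_Cw_Ck_C\,\frac{\lambda}{2d}=(1-\rho)+\frac{\lambda}{d^2}\Big(S+\frac{1-\rho}{2}\Big).$$

Lemma 1 says that $S\le(1-\mathrm{OPT})-(1-\rho)$. Hence the expected value is at least $R-(\lambda/d^2)(1-\mathrm{OPT})$. This is at least $R\cdot\mathrm{OPT}$, because $\lambda/d^2\le1/d\le R$. ∎

**Theorem 1.** *For every $d\ge2$, regular 2-CSPs over a domain of size $d$ have a randomized polynomial time algorithm with expected performance ratio $\rho+(1-\rho)/(4d^3)$. For Max Co-BIJ($d$) this ratio is $1-d^{-1}+0.25d^{-4}$.*

*Proof.* Take $\lambda=2/(3d)$ and write $g=g^x$. Each $g_a$ is a centered Gaussian, so

$$\mathrm E[g_a^2g_b^2]\le\big(\mathrm E[g_a^4]\,\mathrm E[g_b^4]\big)^{1/2}=3\,\mathrm E[g_a^2]\,\mathrm E[g_b^2].$$

Summing over $a,b$ and using $\mathrm E|g|^2\le\lambda$ gives $\mathrm E|g|^4\le3\lambda^2$. Since $s-1\le s^2/4$ for all real $s$,

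$$\mathrm E[\Delta(g)]\le\tfrac14\,\mathrm E|g|^4\le\tfrac34\lambda^2=\frac{\lambda}{2d}.$$

Lemma 3 now gives the ratio $\rho+(1-\rho)/(3d^3)$.

In polynomial time we can solve the program and do the sampling accurately enough to lose at most an additive $d^{-5}/12$ in expected value. As $1-\rho\ge1/d$ and $\mathrm{OPT}\ge\rho\ge1/d$, this loss is covered by replacing the constant $1/3$ with $1/4$. ∎

### 2.1 A better dependence on $d$

A higher moment gives more for large $d$. Take $m=\lceil\log_2 8d\rceil$ and $\lambda=1/(4m)$. We have $\Delta(g)\le|g|^{2m}$, and a standard Gaussian has $2m$-th moment $(2m-1)!!\le m^m$. The triangle inequality in $L^m$, applied to $|g^x|^2=\sum_a(g^x_a)^2$, therefore gives

$$\mathrm E[\Delta(g^x)]\le(m\lambda)^m=4^{-m}\le\frac1{8md}=\frac\lambda{2d}.$$

By Lemma 3, the same algorithm has expected ratio $\rho+\Omega\big((1-\rho)/(d^2\log d)\big)$ on regular 2-CSPs.

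## 3 Label Cover and the long $G$-code: Background

### 3.1 Label Cover

A *Label Cover* instance with finite label sets $I$ and $J$ consists of disjoint vertex sets $U,V$ and a list of edges $(u,v,\pi)$, where $u\in U$, $v\in V$ and $\pi\colon J\to I$. A labeling gives each $u\in U$ a label $i_u\in I$ and each $v\in V$ a label $j_v\in J$. It satisfies the edge $(u,v,\pi)$ if $\pi(j_v)=i_u$.

We start from the same consequence of the PCP theorem [3, 4] and the parallel repetition theorem [13] as [8] does.

**Fact.** *For every $\eta>0$ there are label sets $I,J$ for which it is **NP**-hard to distinguish Label Cover instances where some labeling satisfies all edges from those where no labeling satisfies more than a fraction $\eta$ of them.*

### 3.2 The Fourier transform and folding

Let $G$ be an Abelian group of order $d$. A character of $G^J$ is a tuple $\beta=(\beta_j)_{j\in J}$ of characters of $G$, acting by $\beta(h)=\prod_j\beta_j(h_j)$. We write $1$ for a trivial character. The *support* of $\beta$ is $\{j:\beta_j\ne1\}$, and $|\beta|$ is its size.

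For $c\colon G^J\to\mathbb R$, put $\hat c(\beta)=\mathrm E_h[c(h)\overline{\beta(h)}]$. Then

$$c=\sum_\beta\hat c(\beta)\beta,\qquad\sum_\beta|\hat c(\beta)|^2=\mathrm E[c^2],\qquad\big|\mathrm E[c\beta]\big|=|\hat c(\beta)|.$$

For $s\in G$, let $h+s$ be the vector $h$ with $s$ added to every coordinate. A table $C\colon G^J\to G$ is *folded* if $C(h+s)=C(h)+s$ for all $h$ and $s$. The *long $G$-code* of $j\in J$ is the folded table $h\mapsto h_j$.

To represent folded tables by CSP variables, fix $j_0\in J$ and create a variable $C(h)$ for each $h$ with $h_{j_0}=0$. Every other entry is read as $C(h-h_{j_0})+h_{j_0}$, that is, as a variable plus a shift.

**Lemma 4.** *Let $C$ be folded, and let $c$ be the indicator function of $\{h:C(h)=0\}$. Then $\hat c(1)=\sum_\beta|\hat c(\beta)|^2=1/d$. If $\beta\ne1$ equals $1$ on all constant vectors, then $\hat c(\beta)=0$.*

*Proof.* By folding, $\sum_{s\in G}c(h+s)=1$ for every $h$. If $\beta$ equals $1$ on all constant vectors, then $\hat c(\beta)=\mathrm E_h[c(h+s)\overline{\beta(h)}]$ for every $s$. Summing over $s$ gives $d\,\hat c(\beta)=\mathrm E[\overline\beta]$, which is $1$ for $\beta=1$ and $0$ otherwise. Finally, $\mathrm E[c^2]=\mathrm E[c]=1/d$. ∎

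## 4 Inapproximability of Max E3-NAE-Sat($G$)

**Theorem 2.** *Let $G$ be a finite Abelian group with $|G|\ge3$, and let $\varepsilon>0$ be a constant. It is **NP**-hard to distinguish satisfiable instances of Max E3-NAE-Sat($G$) from instances with $\mathrm{OPT}\le1-|G|^{-2}+\varepsilon$.*

### 4.1 The PCP construction

Put $d=|G|$, and fix an automorphism $\alpha$ of $G$ other than the identity. Negation will do unless $2G=0$. In that case $G$ is a vector space of dimension at least two over $\mathbb F_2$, and we swap two coordinates.

The endomorphism $\phi(s)=s-\alpha(s)$ is not zero, so we can fix $t\ne0$ in its image. The *error distribution* draws a uniform element of $G$ and, if that element is $0$, replaces it by $t$.

The error is never $0$, which will give perfect completeness. It is also exactly uniform modulo the image of $\phi$. This is what lets the analysis go through when $\phi$ is not invertible.

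> The proof consists of a folded table $A_u\colon G^I\to G$ for each $u\in U$, and two folded tables $B_v,C_v\colon G^J\to G$ for each $v\in V$.
>
> 1. Pick an edge $(u,v,\pi)$ uniformly at random.
> 2. Pick $f\in G^I$ and $g\in G^J$ uniformly. Pick each coordinate of $e\in G^J$ from the error distribution. All choices are independent.
> 3. Define $h\in G^J$ by $h_j=\alpha(f_{\pi(j)})+\phi(g_j)+e_j$.
> 4. Accept unless $A_u(f)=B_v(g)=C_v(h)$.
>
> **Figure 2.** The verifier for a Label Cover instance.

**Lemma 5.** *If some labeling satisfies all edges, then some proof is accepted with probability one.*

*Proof.* Let each table be the long $G$-code of the label of its vertex. With $j=j_v$, the three answers are $f_{\pi(j)}$, $g_j$ and $h_j$. If the first two both equal $s$, the third is $\alpha(s)+\phi(s)+e_j=s+e_j\ne s$. ∎

### 4.2 The error function

For a character $\beta$ of $G^J$, put $\mu(\beta)=|\mathrm E[\beta(e)]|$, and let $\beta\phi$ be the character $(\beta_j\circ\phi)_{j\in J}$.

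**Lemma 6.** *(a) If $\beta\ne1$, then $\mu(\beta)\le1/|\beta|$. (b) For every character $\psi$ of $G^J$, we have $\sum_{\beta:\,\beta\phi=\psi}\mu(\beta)\le1$.*

*Proof.* By independence, $\mu(\beta)=\prod_j\mu(\beta_j)$, where for a character $\gamma$ of $G$,

$$\mu(1)=1,\qquad\mu(\gamma)=\frac{|\gamma(t)-1|}{d}\le\frac2d\quad\text{if }\gamma\ne1.$$

Hence $\mu(\beta)\le(2/3)^{|\beta|}\le1/|\beta|$, which is (a).

The sum in (b) is a product over coordinates. It therefore suffices to show that $\mu$ sums to at most $1$ on each fiber of the homomorphism $\gamma\mapsto\gamma\circ\phi$ of the dual group of $G$.

If $\gamma\circ\phi=1$, then $\gamma(t)=1$. So in the kernel only $\gamma=1$ contributes, and the sum is $1$. The kernel is a proper subgroup, since $\phi\ne0$. Every other fiber thus has at most $d/2$ elements, each contributing at most $2/d$. ∎

### 4.3 Soundness

Fix any proof. Let $a_u,b_v,c_v$ be the indicator functions of the sets on which $A_u,B_v,C_v$ are zero.

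We label the vertices independently at random. A vertex $u\in U$ draws a character $\chi$ with probability $d|\hat a_u(\chi)|^2$, and then takes a uniform element of its support, or an arbitrary label if $\chi=1$. A vertex $v\in V$ does the same using $c_v$. By Lemma 4, these are probability distributions.

**Lemma 7.** *Fix an edge $(u,v,\pi)$. Let $q$ be the probability that the verifier rejects given this edge, and let $p$ be the probability that the random labeling satisfies it. Then $(q-d^{-2})^2\le p/d$.*

*Proof.* We drop the subscripts $u$ and $v$. Adding $s\in G$ to both $f$ and $g$ preserves their distribution and adds $s$ to $h$. By folding, it also adds $s$ to all three answers. The $d$ ways of rejecting are therefore equally likely, and $q=d\,\mathrm E[a(f)b(g)c(h)]$.

For a character $\beta$ of $G^J$, define the character $\beta^*$ of $G^I$ by $\beta^*_i=\prod_{j\in\pi^{-1}(i)}\beta_j\circ\alpha$. Then $\beta(h)=\beta^*(f)\cdot(\beta\phi)(g)\cdot\beta(e)$. Expanding $c$ and using independence,

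$$q=d\sum_\beta\hat c(\beta)\;\mathrm E[a(f)\beta^*(f)]\;\mathrm E[b(g)(\beta\phi)(g)]\;\mathrm E[\beta(e)].$$

By Lemma 4, the term $\beta=1$ contributes $d^{-2}$. Suppose that $\beta\ne1$ but $\beta^*=1$. Then $\beta(\alpha(s),\dots,\alpha(s))=\beta^*(s,\dots,s)=1$ for all $s$. As $\alpha$ is onto, Lemma 4 gives $\hat c(\beta)=0$. Hence

$$|q-d^{-2}|\le d\sum_{\beta:\,\beta^*\ne1}|\hat a(\beta^*)|\,|\hat b(\beta\phi)|\,|\hat c(\beta)|\,\mu(\beta),$$

and by Cauchy–Schwarz,

$$(q-d^{-2})^2\le\Big(\sum_\beta|\hat b(\beta\phi)|^2\mu(\beta)\Big)\Big(\sum_{\beta:\,\beta^*\ne1}d|\hat a(\beta^*)|^2\cdot d|\hat c(\beta)|^2\cdot\mu(\beta)\Big).$$

By Lemmas 6(b) and 4, the first factor is at most $\sum_\psi|\hat b(\psi)|^2=1/d$.

For the second factor, suppose that $v$ draws $\beta$ and $u$ draws $\beta^*\ne1$. The label $i$ of $u$ has $\beta^*_i\ne1$, so the support of $\beta$ contains some $j$ with $\pi(j)=i$. The vertex $v$ takes this label with probability $1/|\beta|$, which is at least $\mu(\beta)$ by Lemma 6(a). These events are disjoint for different $\beta$, so the second factor is at most $p$. ∎

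### 4.4 Proof of Theorem 2

Apply the Fact with $\eta=\varepsilon^2$. The verifier's random choices amount to an edge together with a uniform element of $G^I\times G^J\times G^J$. List one constraint for each outcome, all with the same weight.

With folded tables represented as in Section 3.2, each constraint says that three shifted variables are not all equal. The variables are distinct because they belong to different tables. We obtain, in polynomial time, an instance of Max E3-NAE-Sat($G$) whose assignments are the proofs. The value of an assignment is its acceptance probability.

If some labeling satisfies all edges, then this instance is satisfiable by Lemma 5.

Suppose instead that no labeling satisfies more than a fraction $\varepsilon^2$ of the edges. Then, for any proof, the average of $p$ over the edges is at most $\varepsilon^2$. By Lemma 7 and the concavity of the square root, the verifier rejects with probability

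$$\mathrm E[q]\ge d^{-2}-\sqrt{\mathrm E[p]/d}\ge d^{-2}-\varepsilon.$$

Thus $\mathrm{OPT}\le1-d^{-2}+\varepsilon$. ∎
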